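\documentclass[11pt]{article}
\usepackage{fullpage,times}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}

\begin{document}

\title{The price of clustering for open-end bin packing:\\ larger clusters and bounded items}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In open-end bin packing, the total size of a bin must drop below $1$ when its largest item (Max-OEBP) or its smallest item (Min-OEBP) is removed. The price of clustering is the worst-case factor lost by packing given clusters of items separately, where each cluster needs at least $k$ bins and item sizes are at most $\beta$. For $k=2$, Epstein found this factor for Max-OEBP and all $\beta$, and for Min-OEBP when $\beta$ lies in $[0.5,0.8]$ or in one of two sequences. We find the exact price of clustering of Max-OEBP for every $k\geq 2$ and every $\beta\in(0,1]$. For Min-OEBP with $k=2$, we give a formula based on greedy Egyptian fractions. We prove that it is exact for all $\beta\in(0,1)$ outside an explicit set of measure below $0.022$, and that its error on this set is below $0.00014$. An example shows that the error is not always zero.
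\end{abstract}

\section{Introduction}
An input of {\it open-end bin packing} (OEBP) is a set of items with rational sizes in $(0,1]$, which is to be split into as few valid bins as possible. A bin is allowed to overflow by one item. In Max-OEBP, a bin is valid if the items other than a largest one have total size strictly below $1$. In Min-OEBP, the same is required of the items other than a smallest one. We ask how many more bins are needed when the input is divided in advance into parts that may not share bins.

\noindent{\bf Measures.}
We compare two costs by their worst-case ratio. The absolute ratio is the supremum over all inputs, and the asymptotic ratio is the limit superior as the optimal cost grows. Our upper bounds have no additive terms, and our lower bounds use inputs of unbounded optimal cost, so all results hold for both measures.

\noindent{\bf Bin packing with item types.}
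The parts of the input are called {\it clusters}. The {\it price of clustering} (PoC), introduced by Azar, Emek, van Stee, and Vainstein \cite{AESV}, is the worst-case ratio between the sum of the optimal costs of the clusters and the optimal cost of the whole input. It depends on two parameters. The first is an integer $k\geq 2$ such that every cluster needs at least $k$ bins (for $k=1$ the ratio is unbounded). The second is an upper bound $\beta\in(0,1]$ on item sizes. By definition, the PoC is non-increasing in $k$ and non-decreasing in $\beta$.

\noindent{\bf Literature review.}
For classic bin packing, the PoC equals $2$ for $k=2$ and is smaller for $k=3$ \cite{AESV}. Epstein \cite{E21} proved that for $k=3$ it lies between $1.93558$ and $1.93667$, and gave bounds for larger $k$. As $k$ grows, it approaches the ratio of batched bin packing, approximately $1.691$ \cite{E16,AESV}. For cardinality constraints and for vector packing, the case $k=2$ is treated in \cite{Ecc}.

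Both versions of OEBP have asymptotic approximation schemes \cite{LDY,EL,LYX}. Greedy algorithms for Min-OEBP, which is also called lazy bin covering, were analyzed by Lin, Yang, and Xu \cite{LYX}. The work closest to ours is that of Epstein \cite{E22}, who studied the PoC of OEBP for $k=2$. Let $t=\lceil 1/\beta\rceil-1$. For Max-OEBP, she proved that the PoC is $2+\max\{\frac{2}{t+2},\frac{2t\beta}{t+1}\}$, and that the asymptotic ratio for a fixed number (at least two) of batches is $1+\frac1{t+1}$. For Min-OEBP, she proved that the PoC is $2+2\beta$ if $1/\beta$ is an integer, $3$ for $\beta\in[0.5,0.8]$, and $\frac{4(j+1)}{j+3}$ for $\beta=1-\frac1j$ with an integer $j\geq5$. She left the other values open, and illustrated their difficulty by a lower bound of approximately $3.00249$ for $\beta=1-\frac16-\frac1{42}$. We know of no later improvement of these results.

\noindent{\bf Notation.}
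The clusters are $I_1,\ldots,I_\ell$, the optimal cost of $I_i$ is $OPT_i$, and the optimal cost of their union is $OPT$. Next Fit Decreasing (NFD) scans the items by non-increasing size, adds each item to the current bin if that bin stays valid, and otherwise starts a new bin. Its cost for $I_i$ is $A_i$, so $A_i\geq OPT_i$. Our upper bounds use weight functions, a method that goes back to the first papers on bin packing \cite{JDUGG}. A function applied to a set of items stands for the sum of its values on their sizes. We write $x^+=\max\{x,0\}$, and throughout the paper
$$t=\lceil 1/\beta\rceil-1,\qquad r=1-t\beta .$$
Thus $0<r\leq\frac1{t+1}\leq\beta$.

\noindent{\bf Structure of the paper and results.}
In Section \ref{smax} we prove that for all $k\geq2$ and $\beta\in(0,1]$, the PoC of Max-OEBP is
$$\frac{k}{k-1}\left(1+\max\left\{\frac{k-1}{(k-1)(t+1)+1},\ \frac{k-2+t\beta}{(k-1)(t+1)}\right\}\right)$$
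(Theorem \ref{tmax}). This is the formula of \cite{E22} when $k=2$, and it tends to the batched ratio as $k$ grows.

In Section \ref{smin} we study Min-OEBP with $k=2$ and any $\beta<1$ (Theorem \ref{tmin}). We find the PoC exactly on an explicit set of values of $\beta$ of Lebesgue measure above $0.978$, where the previously solved values have measure $0.3$. For the remaining values we do not find the exact PoC, but our lower and upper bounds differ by less than $0.00014$. In particular, the lower bound of \cite{E22} for $\beta=1-\frac16-\frac1{42}$ turns out to be tight. The proofs are self-contained.

\section{The price of clustering for Max-OEBP}\label{smax}
Fix $k\geq2$ and $\beta\in(0,1]$. Let $m=k-1$, and define
$$c=\max\left\{\frac{m}{m(t+1)+1},\ \frac{m-r}{m(t+1)}\right\},\qquad R_k(\beta)=\frac km\,(1+c).$$
For example, $R_k(1)=2+\frac1{k-1}$. The function $R_2$ is continuous, but for $k\geq3$ the function $R_k$ jumps at every reciprocal of an integer. For instance, $R_3(1)=\frac52$, while $R_3(\beta)<\frac94$ for all $\beta<1$.

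The upper bound uses truncated sizes as weights, as in the analysis of NFD in \cite{E22}. We truncate below $\frac1{t+1}$, so many bins of a cluster may have weight below $1$. To control the total loss, we shift the boundaries between the bins by one item.

\begin{lemma}\label{maxup}
If all sizes are at most $\beta$ and $OPT_i\geq k$ for all $i$, then $\sum_{i=1}^\ell A_i\leq R_k(\beta)\cdot OPT$.
\end{lemma}
\begin{proof}
Let $w(x)=\min\{x,c\}$. A valid bin has weight below $1+c$, so it suffices to show that $w(I_i)\geq\frac mk A_i$. Let
$$d=1-(t+1)c=\min\left\{\frac1{m(t+1)+1},\ \frac rm\right\}.$$
Then $0<d\leq\frac1k$, $c<\beta$, and $md\leq\min\{c,r\}$. Call an item large if its size exceeds $c$.

Consider the NFD packing of $I_i$. For every bin except the last, form a {\it block} by removing its first item and adding the first item of the next bin. The removed item is a largest item of its bin, and the added item was rejected by that bin, so the block has total size at least $1$. The $A_i-1$ blocks are disjoint intervals of the sorted list, and none of them contains its first item.

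If there are no large items, then $w(I_i)\geq A_i-1\geq\frac mkA_i$. Otherwise, the first item has weight $c$. A block without large items has weight at least $1$. A block with at least $t+1$ large items has weight at least $1-d$, and since $t\beta<1$, this covers all blocks consisting only of large items. Any other block contains both a large item and an item that is not large, so there is at most one such block. It has at most $t$ large items, and its weight is at least $1-t(\beta-c)=1-d-c+r$. Therefore,
$$w(I_i)\geq(A_i-1)(1-d)+\min\{c,r\}\geq(A_i-1)(1-d)+md=m+(A_i-k)(1-d).$$
Since $A_i\geq k$ and $1-d\geq\frac mk$, this is at least $\frac mkA_i$.
\end{proof}

The lower bound extends the two constructions of \cite{E22}. In the second one, we use a single item of size $r$ to force the last bin of a cluster, however large $k$ is.

\begin{lemma}\label{maxlow}
The PoC of Max-OEBP with parameters $k$ and $\beta$ is at least $R_k(\beta)$.
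\end{lemma}
\begin{proof}
We define two kinds of {\it cores}. The first consists of $q=m(t+1)+1$ main items of size $\frac1{t+1}$, and for it we let $\rho=0$. The second is used for $t\geq1$ and rational $\beta$. It consists of $q=m(t+1)$ main items of size $\beta$ and one extra item of size $\rho=r$. Either core has $m(t+1)+1$ items, any $t+1$ of which have total size at least $1$. Thus a valid bin holds at most $t+1$ of them, and the core needs at least $k$ bins.

Fix one kind of core and a large integer $N$, and take $N$ copies of the core as clusters. We complete the input together with a packing into $qN$ bins. Each main item has its own bin, and each extra item joins one main item of its copy. Every bin then receives as many tiny items of size $\frac1N$ as possible. The total size of a bin without its main item is now at least $1-\frac1N$, so there are at least $N(N(q-\rho)-q)$ tiny items.

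Split the tiny items into clusters of $mN+1$ items, adding the leftover to one of them. A bin holds at most $N$ tiny items, so these clusters need at least $k$ bins each. There are at least $N(q-\rho)/m-O(1)$ of them. Letting $N$ grow, we see that the PoC is at least
$$\frac{k+k(q-\rho)/m}{q}=\frac km\left(1+\frac{m-\rho}q\right).$$
The two cores give the two terms in the definition of $c$. For $t=0$ the first term is the larger one, so the second core is not needed. For irrational $\beta$, use rational values that tend to $\beta$ from below.
\end{proof}

The two lemmas together give the following.

\begin{theorem}\label{tmax}
For every integer $k\geq2$ and every $\beta\in(0,1]$, the PoC of Max-OEBP with item sizes at most $\beta$ and clusters that need at least $k$ bins is $R_k(\beta)$.
\end{theorem}

\section{The price of clustering for Min-OEBP}\label{smin}
In this section $k=2$ and $0<\beta<1$, so $t\geq1$. We denote the PoC of Min-OEBP by $P(\beta)$, and let
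$$u=\frac1{t+1},\qquad \alpha=\frac t{t+1},\qquad M=(t+1)(t+2),\qquad \varphi(x)=\frac x{1+x}.$$
Note that $M\geq6t$ and $\alpha+\frac1M=\frac{t+1}{t+2}$.

The PoC depends on the greedy Egyptian fraction expansion of $r$, due to Fibonacci and Sylvester \cite{Syl} (related sequences appear in the analysis of classic bin packing \cite{BC,LL}). Let $g_0=r$, and as long as $g_{i-1}>0$, let
$$j_i=\lceil1/g_{i-1}\rceil,\qquad g_i=g_{i-1}-\frac1{j_i}.$$
Thus $\frac1{j_i}\leq g_{i-1}<\frac1{j_i-1}$. The expansion is finite if $\beta$ is rational.

Let $q=\max\{j_1,M\}$. We say that $\beta$ is {\it flat} if $r\geq\frac1q+\frac1{q^2+q-1}$. If $\beta$ is not flat, then $j_1\geq M$ and $g_1<1/(j_1^2+j_1-1)$. An index $i\geq2$ of the expansion is {\it regular} if
\begin{equation}\label{reg}
g_i\leq\frac{j_i-2j_{i-1}-3}{j_i^3-j_i},\qquad\mbox{or equivalently,}\qquad \frac1{j_i-1}-g_{i-1}\geq\frac{2(j_{i-1}+2)}{j_i^3-j_i}.
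\end{equation}
A value $\beta$ that is not flat is {\it regular} if all indices $i\geq2$ of its expansion are regular, and it is {\it exceptional} otherwise. Our formula is
$$Q(\beta)=\begin{cases}
\dfrac{2}{\alpha+\frac1q}&\mbox{if $\beta$ is flat,}\\[4mm]
\dfrac{2}{\alpha+\sum_i\frac1{j_i+1}}&\mbox{otherwise.}
\end{cases}$$
We will show that $P(\beta)=Q(\beta)$ unless $\beta$ is exceptional. For example, $P(\beta)=3$ on $[\frac12,\frac{199}{246}]$, where $\frac{199}{246}\approx0.80894$. Other values are $P(0.45)=\frac83$, $P(0.49)=\frac{102}{35}$, and $P(1-\frac16-\frac1{42})=\frac{1204}{401}$.

\subsection{The lower bound}
The next construction is a general form of those in \cite{E22}, where the idea of using several unit fractions already appears in an example.

\begin{lemma}\label{minlow}
For every $\beta\in(0,1)$, we have $P(\beta)\geq Q(\beta)$.
\end{lemma}
\begin{proof}
Consider pairs $(x_1,m_1),\ldots,(x_h,m_h)$, where the $m_i$ are positive integers, $0<x_i\leq\min\{\beta,1/m_i\}$, and $\sum_ix_i\geq1$. For a large integer $K$, choose rational sizes $x_i'\in[x_i-\frac1{hK},x_i)$. Take $K$ clusters, each with items of sizes $x_1',\ldots,x_h'$ and two tiny items of size $\frac1K$. Without one tiny item, a cluster still has total size at least $1$, so it needs at least two bins. On the other hand, $m_i+1$ items of size $x_i'$ form a valid bin, and all tiny items fit into two bins. Hence $OPT\leq K\sum_i\frac1{m_i+1}+h+2$, and $P(\beta)\geq2/\sum_i\frac1{m_i+1}$.

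If $\beta$ is flat and $q=M$, use $t+1$ pairs $(u,t+1)$. If $\beta$ is flat and $q=j_1$, use $t$ pairs $(\beta,t)$ and the pair $(r,j_1-1)$. Otherwise, use $t$ pairs $(\beta,t)$, the pairs $(1/j_i,j_i)$ for $i\leq n$, and, if $g_n>0$, the pair $(g_n,j_{n+1}-1)$. Here $n$ is the last index if the expansion is finite, and $n$ tends to infinity if it is not.
\end{proof}

\subsection{The upper bound}
A {\it cover} is a set of items of total size at least $1$. We look for a weight function that gives every valid bin weight at most $1$ and gives every cover a large weight. We first treat sizes above $r$, and then add two intervals of sizes for each term of the expansion. Several times we use the inequality
\begin{equation}\label{avg}
\min\left\{\frac1j,\ x-\frac1{j(j+1)}\right\}\leq\frac{j+1}{j+2}\,x ,
\end{equation}
whose right-hand side is the average of the two terms with coefficients $\frac1{j+2}$ and $\frac{j+1}{j+2}$.

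Let $\mu=\frac{2t}{2t+1}$, and define
$$\omega(x)=\begin{cases}
\min\{\mu x,\ \alpha x+\frac uM\}&\mbox{for }0\leq x\leq u,\\[1mm]
\min\{\frac1{t+2}+\mu(x-u),\ u\}&\mbox{for }x>u.
\end{cases}$$
The two lines of the first case meet at $p=\frac{2t+1}{tM}$, where $p\leq\frac1{2t}\leq u$ and $\omega(p)=\frac2M$. We have $\omega(u)=\frac1{t+2}=u-\frac1M$. The function $\omega$ is continuous and non-decreasing, it is concave on $[0,u]$ and on $[u,\infty)$, and $\omega(x)\leq\mu x$ for all $x$. An item of size $x$ is {\it huge} if $\omega(x)=u$, that is, if $x\geq u+\frac1{\mu M}$. Finally, let $\delta=\frac1{t(t+2)}$ and $\beta_0=u+\delta$. Then
$$t\beta_0=1-\frac1M,\qquad \alpha\delta=\frac1M,\qquad u-p=(t-1)\delta ,$$
and an item of size $\beta_0$ is huge, since $\mu>\alpha$.

\begin{lemma}\label{omega}
(a) If $B$ is a valid bin whose items are larger than $\frac1{2t}$, then $\omega(B)\leq1$.

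\noindent(b) If $X$ is a cover with sizes at most $\beta_0$ and at most $t-1$ huge items, then $\omega(X)\geq\frac{t+1}{t+2}$.
\end{lemma}
\begin{proof}
(a) Let $B$ have $N$ items and smallest size $y$. Its total size is below $1+y$, and $(N-1)y<1$. If $N\leq t+1$, we are done by $\omega\leq u$.

Suppose that $N=t+2$, so $y<u$. The $t+1$ largest items have total size below $(t+1)u$. If one of them exceeds $u$, then at most $t$ of them are below $u$, each by at most $u-y$. Thus $\sum_{x\in B}(x-u)^+\leq t(u-y)$. Since $\mu\leq\alpha+u$, we have $\omega(x)\leq\alpha x+\frac uM+u(x-u)^+$ for all $x$. By $tu=\alpha$,
$$\omega(B)\leq\alpha(1+y)+u^2+\alpha(u-y)=\alpha(1+u)+u^2=1 .$$

Suppose that $N\geq t+3$, so $y<\frac1{t+2}$. It suffices to show that $\omega(x)\leq\frac x{1+y}$ for $x\geq y$. For $x>u$ we have $\omega(x)\leq\min\{u,x-\frac1M\}\leq\frac{t+2}{t+3}x$ by (\ref{avg}), which is enough. On $[\frac1{2t},u]$, the function $\omega$ is linear, $\varphi$ is concave, and $\omega\leq\varphi$ at both ends. Hence $\omega(y)\leq\varphi(y)$, and for $y\leq x\leq u$ the concavity of $\omega$ gives $\omega(x)/x\leq\omega(y)/y\leq\frac1{1+y}$.

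(b) Let $a$ be the number of items larger than $u$, and let $e$ be their total excess over $u$. Each of them has weight at least $\frac1{t+2}$, so we may assume that $a\leq t$. Then $e\leq a\delta<u$. By concavity, $\omega(x)\geq\frac1{t+2}+\alpha(x-u)$ on $[u,\beta_0]$, so these items have total weight at least $\frac a{t+2}+\alpha e$. The other items have total size at least $(t-a)u+(u-e)$. As $\omega$ is non-decreasing and concave on $[0,u]$, with $\omega(0)=0$, their weight is at least that of $t-a$ items of size $u$ and one item of size $u-e$. This weight is $\frac{t-a}{t+2}+\omega(u-e)$.

If $e\leq u-p$, then $\omega(u-e)=\frac1{t+2}-\alpha e$, and we are done. Otherwise $e>(t-1)\delta$, so $a=t$ and $\omega(u-e)=\mu(u-e)$. One of the $t$ items larger than $u$ is not huge. If its excess is $e'$, then its weight is $\frac1{t+2}+\mu e'$, and $e-e'\leq(t-1)\delta=u-p$. Therefore,
$$\omega(X)-\frac t{t+2}\geq\alpha(e-e')+\mu e'+\mu(u-e)\geq\mu u-(\mu-\alpha)(u-p)=\alpha u+\frac uM=\frac1{t+2},$$
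as required.
\end{proof}

We now define the full weight function. In the next two lemmas, $n\geq1$ is an index of the expansion, and we assume the following.
\begin{quote}
(A) \ $j_1\geq M$; \ $g_1\leq1/(j_1^2+j_1-1)$, with strict inequality if $n>1$; \ and the indices $2,\ldots,n$ are regular.
\end{quote}
Let $s_i=\frac1{j_i(j_i+1)}$. By (\ref{reg}), we have $g_i\leq s_i$ for $2\leq i\leq n$. It follows that $g_i\leq1/(j_i^2+j_i-1)$ for $1\leq i\leq n$, and that $j_{i+1}\geq j_i(j_i+1)$ for $1\leq i<n$. Let $S_n=g_n\varphi(g_n)$ and $S_{i-1}=s_i+S_i$, and let
$$f=r-S_0=\sum_{i=1}^n\frac1{j_i+1}+\varphi(g_n).$$
We have $f\leq1/j_1$. For $n=1$ this holds since $\varphi(g_1)\leq s_1$. For $n>1$ it holds since $f-\frac1{j_1+1}\leq\frac1{j_2+1}+g_2\leq\frac1{j_2}\leq s_1$.

Define $\sigma$ on $(0,r]$, where $i$ ranges over $1,\ldots,n$, by
$$\sigma(x)=\begin{cases}
\min\{\frac x{j_i+1},\ s_i\}&\mbox{for }x\in U_i=(\frac1{j_i+2},\,g_{i-1}],\\[1mm]
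S_i+\frac{x-g_i}{j_i+1}&\mbox{for }x\in V_i=(g_i,\,\frac1{j_i+2}],\\[1mm]
x\cdot\varphi(g_n)&\mbox{for }x\in(0,g_n].
\end{cases}$$
The weight function is
$$w(x)=\begin{cases}
\min\{f,\ x-\sigma(x)\}&\mbox{for }0<x\leq r,\\
\max\{f,\ \omega(x)\}&\mbox{for }r<x\leq\beta.
\end{cases}$$
Downward induction on $i$, starting from $\varphi(g_n)\leq\frac1{j_n+1}$, shows that for $1\leq i\leq n$,
\begin{equation}\label{sig}
S_i\leq\frac{g_i}{j_i+1},\qquad S_{i-1}\leq\frac{g_{i-1}}{j_i+1},\qquad \sigma(x)\leq\frac x{j_i+1}\ \mbox{ for all }x\leq g_{i-1}.
\end{equation}
In particular, $w(x)\geq\frac{j_1}{j_1+1}x\geq\mu x$ for $x\leq r$, so $w\geq\omega$ on all of $(0,\beta]$.

\begin{lemma}\label{cover}
Under assumption (A), every cover $X$ with sizes at most $\beta$ satisfies $w(X)\geq\alpha+f$.
\end{lemma}
\begin{proof}
Let $j_0=0$. We first show, for $i=n,n-1,\ldots,0$, that every set $Y$ with total size $z$ and item sizes at most $g_i$ satisfies
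\begin{equation}\label{ind}
\sigma(Y)\leq S_i+\frac{(z-g_i)^+}{j_i+1}.
\end{equation}
For $i=n$ this follows from $\sigma(Y)=z\varphi(g_n)$. Assume the claim for some $i\geq1$, and write $j=j_i$. Inequality (\ref{ind}) remains true if sizes in $V_i$ are allowed too. Indeed, if $Y$ has an item $x\in V_i$, then (\ref{sig}) gives $\sigma(Y)\leq S_i+\frac{x-g_i}{j+1}+\frac{z-x}{j+1}$.

Now let $Y$ have sizes at most $g_{i-1}$. Suppose that it has at most one item in $U_i$, and let $x$ be the size of this item, or $x=0$ if there is none. Applying (\ref{ind}) to the other items gives
$$\sigma(Y)\leq S_i+\frac{\min\{x,\frac1j\}+(z-x-g_i)^+}{j+1}\leq S_i+\frac{\max\{\frac1j,\,z-g_i\}}{j+1}=S_{i-1}+\frac{(z-g_{i-1})^+}{j+1}.$$
If $Y$ has at least two items in $U_i$, then $z-\frac1j>\frac{j-2}{j(j+2)}\geq\frac2{j(j-1)}>2g_i$, as $j\geq6$. Hence $z-\frac1j\leq2(z-g_{i-1})$, and by (\ref{sig}),
$$\sigma(Y)\leq\frac z{j+1}=s_i+\frac{z-\frac1j}{j+1}\leq S_{i-1}+\frac{2(z-g_{i-1})}{j+1}.$$
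Since $j+1\geq2(j_{i-1}+1)$, the claim for $i-1$ follows in both cases.

Consequently, every set $Y$ of total size $z\geq r$ has $w(Y)\geq f$. This is clear if one of its items has weight at least $f$. Otherwise all sizes are at most $r$, and (\ref{ind}) with $i=0$ gives $w(Y)=z-\sigma(Y)\geq r-S_0=f$.

Consider the cover $X$. If it has at least $t$ huge items, then $t$ of them have total weight $\alpha$. The other items have total size at least $r$, so their weight is at least $f$. If it has at most $t-1$ huge items, reduce every size above $\beta_0$ to $\beta_0$. This does not change $\omega(X)$, and the total size drops by at most $t(\beta-\beta_0)^+=(\frac1M-r)^+\leq\frac1M-\frac1{j_1}$. Add one item of size $\frac1M-\frac1{j_1}$, which is not huge and whose value under $\omega$ is at most its size. Lemma \ref{omega}(b) applies to the resulting set, and so
$$w(X)\geq\omega(X)\geq\frac{t+1}{t+2}-\frac1M+\frac1{j_1}=\alpha+\frac1{j_1}\geq\alpha+f ,$$
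which completes the proof.
\end{proof}

\begin{lemma}\label{valid}
Under assumption (A), every valid bin $B$ with sizes at most $\beta$ satisfies $w(B)\leq1$.
\end{lemma}
\begin{proof}
Let $\tau(x)=x-w(x)$, so $\tau\geq\sigma$ on $(0,r]$. We first show that for $1\leq i\leq n$,
\begin{equation}\label{tau}
\tau(x)\geq\frac x{j_i+2}\quad\mbox{and}\quad\tau(x)\geq\min\left\{\frac x{j_i+1},\,s_i\right\}\qquad\mbox{for all }x>\frac1{j_i+2}.
\end{equation}
Both inequalities hold if $\tau(x)\geq\frac x{j_i+1}$. By (\ref{avg}), they also hold if $w(x)\leq\min\{\frac1{j_i},x-s_i\}$. For $x\in U_i$, the first condition is met if $x\leq1/j_i$. The second is met otherwise, by $f\leq1/j_1$ for $i=1$ and by $g_i\leq s_i$ for $i\geq2$.

For $x>g_{i-1}$ we use induction on $i$. Let $i=1$. Either $w(x)=f\leq\min\{\frac1{j_1},r-s_1\}$ and the second condition is met, or $w(x)\leq\mu x$ and the first one is. Let $i\geq2$. For $x\in V_{i-1}$ we have $\tau(x)\geq s_i+\frac{x-g_{i-1}}{j_{i-1}+1}$, which implies (\ref{tau}) because $g_{i-1}\leq\frac1{j_i}+s_i=(j_i+2)s_i$. For larger $x$, the induction hypothesis gives $\tau(x)\geq\frac x{j_{i-1}+2}\geq\frac x{j_i+1}$. This proves (\ref{tau}).

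Let $B$ have $N$ items, total size $Z$, and smallest size $y$. Then $Z<1+y$ and $(N-1)y<1$. We distinguish three cases according to $y$.

\medskip\noindent{\it Case 1: $y\geq\frac1{j_1-1}$.}
All sizes exceed $r$. If $y>\frac1{2t}$, then $\omega(y)\geq\omega(p)=\frac2M>f$. Thus $w=\omega$ on $B$, and Lemma \ref{omega}(a) applies. Otherwise $\mu\leq\frac1{1+y}$. Since also $f\leq\frac1{j_1}\leq\varphi(y)$, every item of $B$ has $w(x)\leq\frac x{1+y}$, and $w(B)<1$.

\medskip\noindent{\it Case 2: $\frac1{j_i+2}<y<\frac1{j_i-1}$ for some $i\leq n$.}
Write $j=j_i$. If $N\geq j+1$, then $y<\frac1j$, and by (\ref{tau}) every item has $\tau(x)\geq\frac y{j+1}$. Hence $w(B)\leq Z-y<1$. Assume from now on that $N\leq j$, and note that $Z<\frac j{j-1}$.

Suppose that $i=1$. We are done if all weights are at most $\frac1j$. Otherwise some item has $w(x)>\frac1j\geq f$, so $w(x)=\omega(x)\leq\mu x$ and $x>\frac1{\mu j}$. Using (\ref{tau}) for the other items, we get
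$$w(B)\leq\frac{j+1}{j+2}\,Z-\left(\frac{j+1}{j+2}-\mu\right)x\leq1+\frac2{(j-1)(j+2)}-\frac{j+1-2t}{2tj(j+2)}.$$
This is below $1$, since $(j+1-2t)(j-1)-4tj=j(j-6t)+2t-1>0$ by $j\geq M\geq6t$.

Suppose that $i\geq2$. Write $J=j_{i-1}$, and let
$$L(x)=s_i+\frac{x-g_{i-1}}{J+2}.$$
Since $g_{i-1}\geq\frac1j$ and $J+2\leq j+1$, we have $L(x)\leq\frac x{j+1}$ for $x\leq\frac1j$, and in particular $L(0)\leq0$. Also, $L(x)\leq s_i$ for $x\leq g_{i-1}$. Thus $\tau\geq L$ on $U_i$. The same holds on $V_{i-1}$ by the definition of $\sigma$, and for larger $x$ we have $\tau(x)\geq\frac x{J+2}\geq L(x)$ by (\ref{tau}). Therefore
$$\tau(B)\geq N\cdot L(0)+\frac Z{J+2}\geq j\cdot L(Z/j).$$
The regularity of the index $i$ means that
\begin{equation}\label{line}
L\left(\frac1{j-1}\right)\geq s_i+\frac2{j^3-j}=\frac1{j(j-1)}.
\end{equation}
The function $Z-j\cdot L(Z/j)$ is increasing in $Z$, so $w(B)\leq\frac j{j-1}-j\cdot L(\frac1{j-1})\leq1$.

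\medskip\noindent{\it Case 3: the remaining values of $y$.}
There is an index $i\leq n$ such that $y\leq\frac1{j_i+2}$, and either $i=n$ or $y\geq\frac1{j_{i+1}-1}$. Write $j=j_i$. We show that $\tau(x)\geq x\varphi(y)$ for all $x\geq y$, which gives $w(B)\leq\frac Z{1+y}<1$. For $x>\frac1{j+2}$ this follows from (\ref{tau}). On $[y,\frac1{j+2}]$ the ratio $\sigma(x)/x$ is non-decreasing, by the first inequality of (\ref{sig}). It therefore suffices to prove that $\sigma(y)\geq y\varphi(y)$.

This is clear if $y\leq g_n$. Otherwise $y\in V_i$, and $y$ lies in $[y_0,\frac1{j+2}]$, where $y_0=g_n$ if $i=n$ and $y_0=\frac1{j_{i+1}-1}$ if $i<n$. The function $y\varphi(y)$ is convex, so it is enough to compare it with the linear function $S_i+\frac{y-g_i}{j+1}$ at the two ends. At $y_0$ they are equal if $i=n$. If $i<n$, the required inequality at $y_0$ follows from $S_i\geq s_{i+1}$ and (\ref{line}) for the index $i+1$. At the other end, $j\geq6$ gives $g_i\leq\frac1{j^2+j-1}\leq\frac2{(j+2)(j+3)}$, and hence
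$$\frac{\frac1{j+2}-g_i}{j+1}\geq\frac1{(j+2)(j+3)}=\frac1{j+2}\cdot\varphi\left(\frac1{j+2}\right).$$
This completes the last case.
\end{proof}

\subsection{The exceptional values and the resulting bounds}

\begin{lemma}\label{measure}
The set of exceptional values of $\beta$ has Lebesgue measure below $0.022$.
\end{lemma}
\begin{proof}
We use the identity $\sum_{j\geq K}\frac1{j^3-j}=\frac1{2K(K-1)}$. For an integer $J\geq6$, consider expansions with $j_i=J$ and $g_i=g$, where $0\leq g<\frac1{J^2+J-1}$. Let $e_d(J)$ be the measure of the set of values $g$ for which one of the indices $i+1,\ldots,i+d$ exists and is not regular. We show by induction on $d$ that $e_d(J)\leq\frac{1.1}{J^3-J}$. This is trivial for $d=0$.

The next denominator $j$ is at least $K=J(J+1)$. For a fixed $j$, the values of $g$ for which the index $i+1$ violates (\ref{reg}) form an interval of length $\frac{2J+4}{j^3-j}$. For the other values we have $g-\frac1j<\frac1{j^2+j-1}$, so they contribute at most $e_{d-1}(j)$. Thus
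$$e_d(J)\leq\sum_{j\geq K}\frac{2J+5.1}{j^3-j}\leq\frac{J+3}{K(K-1)}\leq\frac{1.1}{J^3-J}.$$
The last inequality is equivalent to $J^2-9J+19\geq0$, which holds for $J\geq6$.

Let $d$ grow, and sum over $j_1\geq M$. For a fixed $t$, the exceptional values of $r$ have measure at most $\frac{0.55}{M(M-1)}$. Since $\beta=(1-r)/t$, the exceptional values of $\beta$ have total measure at most $0.55\,(\frac1{30}+\frac1{264}+\frac1{1140}+\sum_{t\geq4}t^{-5})<0.55\cdot0.04=0.022$.
\end{proof}

\begin{theorem}\label{tmin}
Let $0<\beta<1$, and let $P(\beta)$ be the PoC of Min-OEBP with item sizes at most $\beta$ and clusters that need at least two bins. If $\beta$ is flat or regular, then $P(\beta)=Q(\beta)$. The other values of $\beta$ form a set of measure below $0.022$, and they satisfy $Q(\beta)\leq P(\beta)<Q(\beta)+0.00014$.
\end{theorem}
\begin{proof}
By Lemmas \ref{minlow} and \ref{measure}, only the upper bounds remain. Suppose that (A) holds. When NFD considers an item, no item of the current bin is smaller, so the item is rejected only if this bin is a cover. By Lemma \ref{cover} and $A_i\geq2$, we get $w(I_i)\geq(A_i-1)(\alpha+f)\geq\frac12(\alpha+f)\,OPT_i$. By Lemma \ref{valid}, the total weight is at most $OPT$. Hence
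\begin{equation}\label{final}
P(\beta)\leq\frac2{\alpha+f}.
\end{equation}

Let $\beta$ be flat. Increase it until $r=\frac1q+\frac1{q^2+q-1}$. This does not change $t$ and does not decrease the PoC. Now $j_1=q$, assumption (A) holds with $n=1$, and $f=\frac1{q+1}+\frac1{q(q+1)}=\frac1q$. So (\ref{final}) is the required bound.

Let $\beta$ be regular, and let $H=\sum_i\frac1{j_i+1}$. Then (A) holds for every index $n$. If the expansion is finite, its last index gives $f=H$, and otherwise $f$ tends to $H$ as $n$ grows.

Finally, let $\beta$ be exceptional, with $H$ as above. Let $n+1$ be the first index that is not regular, and write $j=j_{n+1}$. Then (A) holds for $n$. Since $\sum_{i>n}\frac1{j_i+1}\leq g_n-\frac1{j(j+1)}$ and $g_n<\frac1{j-1}$, we have
$$H-f\leq g_n\varphi(g_n)-\frac1{j(j+1)}\leq\frac2{j^3-j},\qquad\mbox{and so}\qquad P(\beta)-Q(\beta)\leq\frac4{(j^3-j)(\alpha+f)^2}.$$
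If $j_1=6$, then $j\geq42$ and $\alpha+f\geq\frac12+\frac17$. If $j_1\geq7$, then $j\geq56$ and $\alpha+f\geq\frac12$. In both cases the last bound is below $0.00014$.
\end{proof}

The equality $P=Q$ does not extend to all exceptional values. Let $r=\frac17(1+\frac6{55}+\frac1{56})$ and $\beta=1-r\approx0.839$. The expansion starts with $j_1=7$, $j_2=56$, and $j_3=3594$, so
$$\frac2{Q(\beta)}\geq\frac12+\frac18+\frac1{57}+\frac1{3595}.$$
Consider groups of eight clusters, of which seven have sizes $\beta$, $r-\frac1{55}$, $\frac1{55}$, and one has sizes $\beta$, $r-\frac1{56}$, $\frac1{56}$. Decrease the sizes slightly and add two tiny items to each cluster, as in Lemma \ref{minlow}. The eight middle items of a group form a valid bin, because the seven largest of them had total size exactly $1$ before the decrease. Pack the other items as in that lemma. The number of bins per cluster tends to
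$$\frac12+\frac18+\frac78\cdot\frac1{56}+\frac18\cdot\frac1{57}=\frac12+\frac18+\frac1{57}+\frac1{3648},$$
and therefore $P(\beta)>Q(\beta)$. The gain comes from bins that mix items of different sizes.

\section{Conclusion}
The price of clustering of Max-OEBP is now known for all $k\geq2$ and all $\beta$, and packing each cluster by NFD achieves it. For Min-OEBP two questions remain open. The first is the exact value for $k=2$ and exceptional $\beta$, where the last example suggests that bins with mixed sizes have to be taken into account. The second is the value for $k\geq3$, even for $\beta=1$.

\end{document}
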